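# Lattice-Based Graded Logic: A Short Proof of Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

The multimodal graded logic of Chatalic and Froidevaux has one necessity operator for each grade of the distributive lattice generated by a finite partially ordered set with a greatest element. Its main theorem is soundness and completeness for a possible worlds semantics. We give a self-contained proof in which one induction on modal depth replaces the canonical model. The grades of an unprovable clause are lowered as far as possible, and the grades so obtained label the arrows of a countermodel. The countermodels are finite, and they interpret the join and meet of grades as the union and intersection of relations.

## 1. INTRODUCTION

Degrees of certainty need not be numbers, and they need not be comparable. The logic of [Chatalic & Froidevaux 1992] takes them from a distributive lattice, and writes $[\alpha]f$ to say that $f$ is certain to degree at least $\alpha$. Each grade is interpreted by an accessibility relation, and these relations must follow the lattice operations. The main result of that paper (its Theorems 3 and 4) is that an axiom system $\Sigma_\Gamma$ derives exactly the valid formulas.

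Completeness is obtained there by the Henkin method. This requires Lindenbaum's lemma, the closure properties of maximal consistent sets, an existence lemma and a truth lemma. One must then show that the canonical relations obey the lattice conditions, which the authors single out as the main point.

All of these steps can be avoided. Suppose that a disjunction containing $[\beta]B$ is unprovable, and becomes provable whenever $\beta$ is lowered. Then $\beta$ cannot lie below a join without lying below one of its two terms. This is just the property needed for an arrow labelled $\beta$ to respect unions of relations. We can therefore assemble a countermodel from countermodels of smaller modal depth, keeping the lattice conditions as we go. The only logical background used is classical propositional calculus.

Section 2 recalls the language and the axioms, and derives two rules. Section 3 gives the semantics and proves soundness and completeness. Section 4 compares the argument with earlier ones and credits the ideas it borrows.

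## 2. THE LANGUAGE

The language, the axioms and the notion of $\Gamma$-interpretation are those of [Chatalic & Froidevaux 1992]. None of the results of that paper is assumed.

### 2.1 EXPRESSING GRADES

Fix a finite partially ordered set $\Gamma_0$ with greatest element $\top$. Let $\Gamma^*$ be the set of expressions built from $\Gamma_0$ with $\wedge$ and $\vee$. Let $\preccurlyeq$ be the least preorder on $\Gamma^*$ such that:

- (I-1) $\preccurlyeq$ contains the order of $\Gamma_0$;
- (I-2) if $\alpha\preccurlyeq\gamma$ and $\beta\preccurlyeq\gamma$, then $\alpha\vee\beta\preccurlyeq\gamma$;
- (I-3) if $\alpha\preccurlyeq\gamma$ or $\beta\preccurlyeq\gamma$, then $\alpha\wedge\beta\preccurlyeq\gamma$;
- (I-4) if $\alpha\preccurlyeq\beta$ and $\alpha\preccurlyeq\gamma$, then $\alpha\preccurlyeq\beta\wedge\gamma$;
- (I-5) if $\alpha\preccurlyeq\beta$ or $\alpha\preccurlyeq\gamma$, then $\alpha\preccurlyeq\beta\vee\gamma$;
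- (I-6) $\alpha\wedge(\beta\vee\gamma)\preccurlyeq(\alpha\wedge\beta)\vee(\alpha\wedge\gamma)$.

(Transitivity is tacit in the original definition.) Identifying expressions that lie below each other gives the ordered set $\Gamma$ of **grades**. It is a lattice by (I-2)–(I-5), it is distributive by (I-6), and its greatest element is $\top$. It is finite, since every grade is a join of meets of elements of $\Gamma_0$. An expression will also stand for its grade.

### 2.2 GRADED FORMULAS

Let $P$ be a finite set of atoms with a distinguished member $p_0$.

**DEFINITION:** **Formulas** are built from $P$ with the Boolean connectives and the unary operators $[\alpha]$, $\alpha\in\Gamma^*$. The **depth** of a formula is the largest number of nested modal operators in it.

We write *false* for a fixed contradiction of depth 0. An empty disjunction is *false*, and an empty conjunction is its negation.

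### 2.3 AXIOM SYSTEM

The system $\Sigma_\Gamma$ is as follows, where $A,B$ are arbitrary formulas and $\alpha,\beta,\gamma\in\Gamma^*$.

**Axiom schemes:**

- (C) the schemes of classical propositional calculus
- (K) $[\alpha](A\to B)\to([\alpha]A\to[\alpha]B)$
- (D) $\neg[\top]\mathit{false}$
- (A1) $([\alpha]A\wedge[\beta]A)\to[\alpha\vee\beta]A$
- (A2) $([\alpha]p_0\vee[\beta]p_0)\to[\alpha\wedge\beta]p_0$
- (A3) $[\alpha\vee\beta]p_0\to([\alpha]p_0\wedge[\beta]p_0)$
- (A4) $[(\alpha\wedge\beta)\vee(\alpha\wedge\gamma)]p_0\to[\alpha\wedge(\beta\vee\gamma)]p_0$
- (A5) $[\alpha]p_0\to[\beta]p_0$, for $\beta<\alpha$ in $\Gamma_0$

**Inference rules:**

- (R0) from $\vdash A$ and $\vdash A\to B$, infer $\vdash B$
- (R1) from $\vdash A$, infer $\vdash[\top]A$
- (R2) from $\vdash[\beta]p_0\to[\alpha]p_0$ and $\vdash[\gamma]p_0\to[\alpha]p_0$, infer $\vdash[\beta\wedge\gamma]p_0\to[\alpha]p_0$
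- (R3) from $\vdash[\beta]p_0\to[\alpha]p_0$, infer $\vdash[\beta]A\to[\alpha]A$

Steps that need only (C) and (R0) are made without comment.

### 2.4 TWO PROPERTIES OF $\Sigma_\Gamma$

**THEOREM 1:**

*(a) (Weakening) If $\alpha\preccurlyeq\beta$, then $\vdash[\beta]A\to[\alpha]A$.*

*(b) Let $J$ be a finite set, possibly empty, and let $\beta\preccurlyeq\alpha_i$ for all $i\in J$. If $\vdash\big(\bigwedge_{i\in J}A_i\big)\to B$, then $\vdash\big(\bigwedge_{i\in J}[\alpha_i]A_i\big)\to[\beta]B$.*

PROOF: (a) The pairs $(\alpha,\beta)$ with $\vdash[\beta]p_0\to[\alpha]p_0$ form a preorder. It satisfies (I-1), …, (I-6) by (A5), (A1), (A2), (R2), (A3), (A4) respectively. Hence it contains $\preccurlyeq$, and (R3) gives the claim.

(b) Write the hypothesis as $A_1\to(A_2\to\cdots\to B)$. By (R1) and (a) we may prefix it with $[\beta]$. Repeated use of (K) gives $\vdash\big(\bigwedge_{i\in J}[\beta]A_i\big)\to[\beta]B$. Finally, $\vdash[\alpha_i]A_i\to[\beta]A_i$ by (a). ∎

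## 3. SEMANTICS

**DEFINITION:** A **$\Gamma$-interpretation** $I=\langle W,(R_\alpha)_{\alpha\in\Gamma},s\rangle$ consists of a nonempty set $W$ of worlds, a truth assignment $s$ to the atoms at each world, and binary relations $R_\alpha$ on $W$ such that:

- i) $\alpha\preccurlyeq\beta$ implies $R_\alpha\subseteq R_\beta$;
- ii) $R_{\alpha\vee\beta}=R_\alpha\cup R_\beta$;
- iii) $R_{\alpha\wedge\beta}$ is the greatest lower bound of $R_\alpha$ and $R_\beta$ in the family $(R_\gamma)_{\gamma\in\Gamma}$, ordered by inclusion;
- iv) every world has an $R_\top$-successor.

The connectives are evaluated classically at each world, and $[\alpha]A$ is true at $w$ when $A$ is true at all $R_\alpha$-successors of $w$. A formula $f$ is **valid**, written $\models f$, when it is true at every world of every $\Gamma$-interpretation.

**DEFINITION:** An **exact** interpretation is a triple as above that satisfies ii), iv) and

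- iii′) $R_{\alpha\wedge\beta}=R_\alpha\cap R_\beta$.

Every exact interpretation is a $\Gamma$-interpretation, because ii) implies i) and iii′) implies iii).

Soundness rests on the following observation, as it does in the original paper.

**THEOREM 2:** *If $\models[\beta]p_0\to[\alpha]p_0$, then $R_\alpha\subseteq R_\beta$ in every $\Gamma$-interpretation.*

PROOF: Given an interpretation and a world $w$, change $s$ so that $p_0$ holds exactly at the $R_\beta$-successors of $w$. Then $[\beta]p_0$ holds at $w$, and so does $[\alpha]p_0$. Thus each $R_\alpha$-successor of $w$ is an $R_\beta$-successor. ∎

**THEOREM 3 (Soundness):** *If $\vdash f$, then $\models f$.*

PROOF: (C), (K), (R0) and (R1) are sound for arbitrary relations. (D) is valid by iv), (A1) by ii), and (A2)–(A5) by i). Rule (R3) preserves validity by Theorem 2. If the premises of (R2) are valid, Theorem 2 gives $R_\alpha\subseteq R_\beta$ and $R_\alpha\subseteq R_\gamma$ in every interpretation. Then $R_\alpha\subseteq R_{\beta\wedge\gamma}$ by iii), so the conclusion is valid. ∎

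**THEOREM 4 (Completeness):** *If $\nvdash f$, then $f$ is false at some world of a finite exact interpretation. In particular, $\models f$ implies $\vdash f$.*

PROOF: We use induction on the depth $n$ of $f$. If $n=0$, some truth assignment falsifies $f$. Take a single world $w$ with this assignment, and put $R_\alpha=\{(w,w)\}$ for all $\alpha$. Now let $n\geq1$.

**1) Choosing a clause.** Put $f$ in conjunctive normal form, treating its outermost modal subformulas as letters. Some clause $H$ is unprovable, and $\vdash f\to H$. Write it as

$$H\;=\;\pi\ \vee\ \bigvee_{i=1}^{l}\neg[\alpha_i]A_i\ \vee\ \bigvee_{k=1}^{m}[\beta_k]B_k ,$$

where $\pi$ is a disjunction of atoms and negated atoms, and all $A_i$ and $B_k$ have depth less than $n$. By (D), adding the disjunct $[\top]\mathit{false}$ leaves $H$ unprovable, so we may assume $m\geq1$.

**2) Lowering the grades.** As long as some $\beta_k$ can be replaced by a strictly smaller grade with $H$ remaining unprovable, make such a replacement. This stops because $\Gamma$ is finite, and $\vdash f\to H$ still holds by weakening. We claim that now, for all $k$, $\gamma$ and $\delta$,

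$$\beta_k\preccurlyeq\gamma\vee\delta\quad\text{iff}\quad\beta_k\preccurlyeq\gamma\ \text{ or }\ \beta_k\preccurlyeq\delta. \tag{$*$}$$

Only the direction from left to right needs proof. If it fails, then $\beta_k\wedge\gamma$ and $\beta_k\wedge\delta$ are strictly below $\beta_k$, and by distributivity their join is $\beta_k$. Write $H$ as $H'\vee[\beta_k]B_k$. Since $\beta_k$ cannot be lowered, both $H'\vee[\beta_k\wedge\gamma]B_k$ and $H'\vee[\beta_k\wedge\delta]B_k$ are provable. Then (A1) and weakening give $\vdash H$, a contradiction.

**3) Adding a root.** For each $k$, the formula

$$\Big(\bigwedge_{i\,:\,\beta_k\preccurlyeq\alpha_i}A_i\Big)\to B_k$$

is unprovable, since otherwise Theorem 1(b) would give $\vdash H$. Its depth is less than $n$, so it is false at a world $w_k$ of some finite exact interpretation $I_k$.

Take the disjoint union of $I_1,\dots,I_m$ and add a new world $w$. Give $w$ an assignment that falsifies $\pi$; there is one because $\nvdash H$. The only new arrows are given by

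$$(w,w_k)\in R_\alpha\quad\text{iff}\quad\beta_k\preccurlyeq\alpha .$$

The result is finite and exact. Indeed, ii) and iii′) can be checked one pair of worlds at a time. They hold inside each $I_k$, and for the pair $(w,w_k)$ they are $(*)$ and the defining property of a meet. Condition iv) holds at $w$ because $m\geq1$ and $\beta_1\preccurlyeq\top$.

No new arrow leaves an old world, so truth at the old worlds is unchanged. Each $[\beta_k]B_k$ is false at $w$, as $w_k$ shows. Each $[\alpha_i]A_i$ is true at $w$, because the $R_{\alpha_i}$-successors of $w$ are the $w_k$ with $\beta_k\preccurlyeq\alpha_i$, and these satisfy $A_i$. Hence $H$ is false at $w$. Since $\vdash f\to H$, Theorem 3 shows that $f$ is false at $w$. ∎

**Example:** Let $\Gamma_0=\{\alpha,\beta,\top\}$ with $\alpha,\beta$ incomparable, and let $f$ be $[\alpha]p\to[\alpha\vee\beta]p$. An arrow labelled $\alpha\vee\beta$ would violate ii), since it would belong to $R_{\alpha\vee\beta}$ but to neither $R_\alpha$ nor $R_\beta$. Step 2 lowers the clause to $\neg[\alpha]p\vee[\beta]p$. Step 3 then draws one arrow, labelled $\beta$, to a world where $p$ is false.

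Theorems 3 and 4 show that $\Gamma$-interpretations, exact interpretations and finite exact interpretations all validate the same formulas. Soundness and completeness therefore hold whether the greatest lower bound in iii) is taken within the family or among all relations on $W$.

Infinite sets of premises are covered in the usual way. Suppose that $f$ is true at every world of every exact interpretation at which all formulas of a set $S$ are true. Conditions ii), iii′), iv) and the truth conditions of formulas are first-order. By first-order compactness, finitely many $q_1,\dots,q_r\in S$ suffice, and Theorem 4 gives $\vdash(q_1\wedge\dots\wedge q_r)\to f$.

## 4. RELATED WORK

The closest work is [Chatalic & Froidevaux 1992], which contains the only earlier completeness argument for $\Sigma_\Gamma$ that we have seen. It is a sketch, with details deferred to a research report that we have not consulted. Our Theorems 1(a), 2 and 3 are due to those authors, and are proved here to keep the paper self-contained. The simplification is in Theorem 4. It uses no maximal consistent sets and no truth lemma, and the verification of the lattice conditions reduces to $(*)$.

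The canonical model also gives less, since it need not be exact. With the grades of the example, take a root with arrows labelled $\alpha$ and $\beta$ to two copies of the same one-world interpretation. The two copies have the same theory. In the canonical model, this theory is both an $R_\alpha$-successor and an $R_\beta$-successor of the theory of the root. It is not an $R_{\alpha\wedge\beta}$-successor, because the root satisfies $[\alpha\wedge\beta]\mathit{false}$.

This difficulty is familiar from other logics with intersections of relations. [Gargov & Passy 1990] proves completeness and the finite model property for Boolean modal logic, and [Kuusisto 2007] proves completeness for a logic with union and intersection. [Wáng & Ågotnes 2020] simplifies earlier proofs for intersection modalities by taking labelled paths of maximal consistent sets as worlds. We share with that construction the idea that the label of an arrow determines the relations to which it belongs. That construction retains Lindenbaum's lemma, an existence lemma and a truth lemma.

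Proving completeness through normal forms and induction on depth is also an established method; see [Fine 1975], and [Pattinson 2003] for a general coalgebraic form. Steps 1 and 3 follow its usual pattern for K and KD. [Schröder & Pattinson 2009] builds shallow models for rank-1 logics, starting from a one-step complete set of rules that is closed under resolution. To apply that theory, one would first have to establish these properties for the lattice of grades. Step 2 takes the place of that work.

Finally, $(*)$ says that $\beta_k$ is join-prime, the least grade being allowed. The distributivity argument behind it is the classical proof that join-irreducible elements are join-prime, which underlies the representation theorem of [Birkhoff 1937]. Our contribution is the observation that minimizing the grades of an unprovable clause produces such elements, so that the elementary induction applies directly to $\Sigma_\Gamma$.

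## CONCLUSION AND PERSPECTIVES

We have proved that $\Sigma_\Gamma$ is sound and complete for every finite partially ordered set of generators with a greatest element, which is the full setting of the original theorem. The same induction gives finite countermodels in which meets are intersections.

The argument works because the semantic conditions concern only the immediate successors of a world. Introspection axioms such as $[\alpha]A\to[\alpha][\alpha]A$ constrain longer paths, and would require a different way of attaching the root. We have not addressed that extension.
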